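# A Criterion for Differential Stability in Stochastic Programming with Recourse

Claude

*Autonomous unpublished manuscript*

The optimal solution of a linear stochastic program with random right-hand side is examined under contamination of the distribution. Three results are obtained:

(i) A necessary and sufficient condition for a first-order expansion that is continuous in the contaminating distribution, with a formula for the expansion (Section 3). For simple recourse, it covers arbitrary marginals and every rate that can give a nonzero such expansion; necessity requires that no optimal tender be an end point of the corresponding support. For complete recourse, an analogous support assumption is used, and near-ties among three dual vertices must be negligible.

(ii) For nondegenerate simple recourse problems with continuous marginals and non-proportional rows, the classical linear formula forces the marginals to be differentiable at the optimum exactly when the rank-one matrices formed from the rows are linearly independent (Section 4).

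(iii) For simple recourse with a unique solution and continuous power-like marginals, the displacement of every row converges on its own scale, provided that the contamination has no atoms at the optimal tenders (Section 5).

## 1. Introduction

We deal with the stochastic program

$$\text{maximize } f(x;F)=E_F\{c^Tx-\varphi(x;b)\}\ \text{ over } x\in\mathscr X \tag{1.1}$$

where

- $\mathscr X\subset R^n$ is a nonempty convex polyhedron,
- $\varphi(x;b)=\sum_{i=1}^m\max_{y\in V_i}y^T(A_ix-b_i)$, with $A_i$ a given $(m_i,n)$-matrix and $V_i$ the vertex set of a polytope in $R^{m_i}$,
- $F$ is the distribution of $b=(b_1,\dots,b_m)$. All distributions are taken to have finite means.

By linear programming duality, $m=1$ covers every finite-valued problem with complete fixed recourse. The choice $m_i=1$, $V_i=\{0,q_i\}$, $q_i>0$, gives *simple recourse*, $\varphi(x;b)=\sum_i q_i(A_ix-b_i)^+$.

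An optimal solution $x^0$ of (1.1) is fixed throughout, and $X_i=A_ix^0$ are the optimal tenders. For another distribution $G$, let $\mathscr S(F_t)$ be the set of optimal solutions under $F_t=(1-t)F+tG$. Marginal distribution functions are denoted by $F_i$, $G_i$.

Dupačová [5, Theorem 2] computed the derivative of the optimal solution at $t=0$ for simple recourse with $\mathscr X=R^n_+$. She assumed strict complementarity, a rank condition, positive continuous densities of $F_i$ at $X_i$, and smoothness of $G_i$ near $X_i$. Wider sufficient conditions were given by Dupačová [6] and Shapiro [13]. Dentcheva and Römisch [4] obtained derivatives of solution sets under quadratic growth and second-order differentiability properties of the expected recourse function. Their results also allow non-unique solutions of (1.1), which are not treated here.

In statistics, irregular behaviour of a distribution function at a quantile was studied by Smirnov [14] and, for $L_1$ regression, by Knight [8]. In convex analysis, Rockafellar [11] showed that generalized differentiability of the subgradient mapping is equivalent to twice epi-differentiability of the function. That equivalence does not say which distributions have the property, and chain rules such as those of [9] pass from the constituents to the composite function. To my knowledge, conditions on $F$ that are both necessary and sufficient have not been given for (1.1).

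Let $\omega$ be a positive measurable function on $(0,1)$ with $\omega(0+)=0$. We say that *$D(G)$ exists* if $\mathscr S(F_t)\neq\emptyset$ for small $t$ and

$$\sup_{x\in\mathscr S(F_t)}\Big|\frac{x-x^0}{\omega(t)}-D(G)\Big|\to0,\qquad t\downarrow0. \tag{1.2}$$

We say that *the $\omega$-differential exists* if $D(G)$ exists for every $G$ and $D$ is continuous in total variation. For $\omega(t)=t$, $D(G)$ is the Gâteaux differential $\mathrm dx(F;G-F)$ of [5]. Neither linearity of $D$ nor uniqueness of the solution for $t>0$ is required.

After the preparations of Section 2, three questions are taken up:

(i) When does the $\omega$-differential exist, and what forms can it have (Section 3)?

(ii) Are densities needed for the linear formula of [5] (Section 4)?

(iii) What happens when different rows move at different rates (Section 5)?

The main step is a rigidity property. Existence of the differential concerns only a sum of contributions of the rows, yet it forces the contribution of each direction separately to be asymptotically a power function.

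## 2. Local form of the objective function

For $y\in V_i$, define the *gap* $\Delta_{iy}$ and the set of optimal vertices by

$$\Delta_{iy}=\max_{y'\in V_i}(y'-y)^T(X_i-b_i)\ge0,\qquad S_i=\{y\in V_i:\Delta_{iy}=0\}.$$

A distribution is *tie-free* if every $S_i$ is almost surely a singleton. For any $G$, put

$$h(u;G)=f(x^0;G)-f(x^0+u;G)=-c^Tu+\sum_iE_G\max_{y\in V_i}(y^TA_iu-\Delta_{iy}), \tag{2.1}$$

$$h'(u;G)=\lim_{s\downarrow0}\frac{h(su;G)}s=-c^Tu+\sum_iE_G\max_{y\in S_i}y^TA_iu. \tag{2.2}$$

The limit is locally uniform in $u$, and $h'(\cdot\,;G)$ is convex and piecewise linear. Let $T$ be the cone of feasible directions of $\mathscr X$ at $x^0$. Then $h'(\cdot\,;F)\ge0$ on $T$, and

$$C=\{u\in T:h'(u;F)=0\}$$

is a convex polyhedral cone. Polar cones are written $T^\circ$, $C^\circ$.

Let $\mathscr E$ be the set of triples $e=(i,y,y')$ with distinct $y,y'\in V_i$. Put

$$a_e=A_i^T(y'-y),\qquad \psi_e(s)=P_F\{\Delta_{iy}=0<\Delta_{iy'}\le s\},\qquad \Psi_e(z)=\int_0^{z^+}\psi_e(s)\,\mathrm ds,$$

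$$\theta(s)=\sum_iP_F\{\text{at least three gaps }\Delta_{iy}\text{ are}\le s,\text{ and at least one lies in }(0,s]\}.$$

The functions $\psi_e$ and $\theta$ are nondecreasing.

**Lemma 1.** There is a constant $\varrho>0$ such that, for all $u$,

$$\Big|h(u;F)-h'(u;F)-\sum_e\Psi_e(a_e^Tu)\Big|\le\varrho|u|\,\theta(\varrho|u|).$$

*Proof.* Put $s=|u|\max_e|a_e|$. For fixed $i$ and $b$, compare

$$Z=\max_{y\in V_i}(y^TA_iu-\Delta_{iy})-\max_{y\in S_i}y^TA_iu,\qquad \tilde Z=\sum_{y\in S_i,\;y'\notin S_i}\big((y'-y)^TA_iu-\Delta_{iy'}\big)^+.$$

Vertices with gap above $s$ affect neither quantity. If no gap lies in $(0,s]$, both vanish. If exactly two gaps are at most $s$ and one of them is positive, then $Z=\tilde Z$. The remaining case is the $i$-th event in $\theta(s)$, and there both quantities lie in $[0,(\operatorname{card}V_i)^2s]$. By Fubini's theorem, $E_F\tilde Z$ is the sum of $\Psi_e(a_e^Tu)$ over the triples with first entry $i$. ∎

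Replacing $a_e$ and $\psi_e(s)$ by $a_e/\mu$ and $\mu\psi_e(\mu s)$, $\mu>0$, does not change $\Psi_e(a_e^Tu)$, and Section 3 holds for any such normalization. For simple recourse we have $\theta\equiv0$. There are two indices $e=i\pm$ for each row, and we use

$$a_{i\pm}=\pm A_i^T,\qquad \psi_{i\pm}(s)=q_iP_F\{0<\pm(b_i-X_i)\le s\}. \tag{2.3}$$

The next lemma identifies the rates that have to be considered.

**Lemma 2.** If the $\omega$-differential exists and is not identically zero, then $\omega$ is regularly varying with positive index: for some $\alpha\in(0,\infty)$,

$$\omega(\lambda t)/\omega(t)\to\lambda^{1/\alpha}\quad(t\downarrow0)\quad\text{for all }\lambda>0. \tag{2.4}$$

*Proof.* Let $D(G)\ne0$ and $G^\lambda=(1-\lambda)F+\lambda G$. Contaminating $F$ by $G^\lambda$ with weight $t$ is the same as contaminating it by $G$ with weight $\lambda t$. Hence, for $0<\lambda\le1$,

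$$\omega(\lambda t)/\omega(t)\to|D(G^\lambda)|/|D(G)|.$$

This limit is multiplicative and continuous in $\lambda$ and equals $1$ at $\lambda=1$. It tends to $0$ with $\lambda$, since $D(F)=0$. It is therefore a positive power of $\lambda$. The case $\lambda>1$ follows by taking reciprocals. ∎

A function satisfying (2.4) is asymptotically equivalent to a continuous strictly increasing one [2, Sections 1.5 and 1.8], by which it may be replaced in (1.2). We make this replacement and write $\tau=\omega^{-1}$. Then $\tau(\lambda s)/\tau(s)\to\lambda^\alpha$. In the Gâteaux case, $\tau(s)=s$ and $\alpha=1$.

## 3. Existence of the differential

Call $e$ *stiff* if $\limsup_{s\downarrow0}\psi_e(s)/\tau(s)=\infty$, and put

$$K=\{u\in C:a_e^Tu\le0\text{ for all stiff }e\},\qquad L=\operatorname{span}K.$$

Call $e$ *active* if $a_e^Tu>0$ for some $u\in K$. For active $e$, the orthogonal projection of $a_e$ onto $L$ has the form $\mu_e\nu$ with $\mu_e>0$, $|\nu|=1$. Let $\nu_1,\dots,\nu_N$ be the distinct unit vectors that occur, and let $\mathscr E_l$ be the set of active indices with direction $\nu_l$. Define

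$$d_l(s)=\frac1{\tau(s)}\sum_{e\in\mathscr E_l}\mu_e\psi_e(\mu_es),\qquad1\le l\le N.$$

These quotients take the place of densities. They are bounded as $s\downarrow0$, because active indices are not stiff. The criterion consists of four conditions, with all limits taken as $s\downarrow0$.

**(C1)** For every $u\in C\setminus K$, $\ \sum_{e:\,a_e^Tu>0}\psi_e(s)/\tau(s)\to\infty$.

**(C2)** For every $l$ and $\lambda>0$, $\ d_l(\lambda s)-d_l(s)\to0$.

**(C3)** For every $u\in K$, the limit $\ \Phi(u)=\lim\frac1{1+\alpha}\sum_ld_l(s)\,[(\nu_l^Tu)^+]^{1+\alpha}$ exists.

**(C4)** $\Phi$ is strictly convex on $K$.

Under (C3), any cluster point $\gamma$ of $(d_1(s),\dots,d_N(s))$ gives

$$\Phi(u)=\frac1{1+\alpha}\sum_l\gamma_l\,[(\nu_l^Tu)^+]^{1+\alpha}. \tag{3.1}$$

Condition (C4) then says that the numbers $(\nu_l^Tu)^+$ with $\gamma_l>0$ determine $u\in K$.

**Theorem 1.** Assume

(i) $\omega$ satisfies (2.4),

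(ii) $\theta(s)=o(\tau(s))$ as $s\downarrow0$,

and, for part b) only,

(iii) for all $i$ and $y\in V_i$, either $P_F\{S_i=\{y\}\}>0$, or $P_F\{\Delta_{iy}\le s\}=0$ for some $s>0$.

Then

a) If (C1)–(C4) hold, the $\omega$-differential exists, and for every $G$, $D(G)$ is the unique solution of

$$\text{minimize }\ \Phi(u)+h'(u;G)\ \text{ over } u\in K. \tag{3.2}$$

b) Conversely, if $D(G)$ exists for all tie-free $G$ with finite support, then (C1)–(C3) hold. If $D$ is also continuous on these distributions, then (C4) holds. In particular, the $\omega$-differential exists if and only if (C1)–(C4) hold.

c) Suppose that $\alpha$ is not an integer, or that it is an integer and the forms $(\nu_l^Tu)^{1+\alpha}$ are linearly independent on $L$, opposite directions being counted once. Then (C2) and (C3) together are equivalent to convergence of every $d_l(s)$.

By Lemma 2, assumption (i) excludes no nonzero differential.

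Assumption (ii) always holds for simple recourse and for finitely supported $F$. For general complete recourse it holds if $\alpha<2$ and the two-dimensional projections of $b_i$ have bounded densities. Indeed, three vertices of a polytope are never collinear. Three gaps not exceeding $s$ therefore confine two independent linear forms in $b_i$ to intervals of length $2s$, so $\theta(s)=O(s^2)$.

For simple recourse, (iii) says that no $X_i$ is the smallest or the largest point of the support of $F_i$. This follows from the density assumption of [5].

The proof needs two more lemmas and the following facts from [12, 7.31–7.33].

**(E)** Let proper lower semicontinuous (lsc) convex functions $g_k$ epi-converge to a proper function $g$. This means that $\liminf g_k(u_k)\ge g(u)$ whenever $u_k\to u$, and that $g_k(u_k)\to g(u)$ for some such sequence. Then cluster points of minimizers of $g_k$ minimize $g$. If $g$ has exactly one minimizer, the sets of minimizers of $g_k$ are eventually nonempty and shrink to it.

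Let $\iota_C$ equal $0$ on $C$ and $+\infty$ elsewhere, and similarly for other sets. Put

$$h_s(u)=\frac{h(su;F)}{s\tau(s)}+\iota_{\mathscr X}(x^0+su),\qquad \Psi_e^s(z)=\frac{\Psi_e(sz)}{s\tau(s)}.$$

**Lemma 3.** Under (i) and (ii), every sequence decreasing to $0$ has a subsequence $s_k$ with the following properties. Each $\Psi_e^{s_k}$ converges pointwise in $[0,\infty]$. If $\Lambda_e$ denotes the left-continuous version of its limit, then $h_{s_k}$ epi-converges to

$$\Lambda(u)=\iota_C(u)+\sum_e\Lambda_e(a_e^Tu). \tag{3.3}$$

*Proof.* The first assertion is Helly's selection theorem. Each $\Lambda_e$ is lsc, convex, nondecreasing and zero on $(-\infty,0]$. It can differ from the pointwise limit only at a positive right end point of its domain.

By Lemma 1 and (ii), uniformly for bounded $u$ with $x^0+su\in\mathscr X$,

$$h_s(u)=h'(u;F)/\tau(s)+\sum_e\Psi_e^s(a_e^Tu)+o(1),$$

and the first term is nonnegative. Let $u_k\to u$. If $u\notin C$, then $u\notin T$ or $h'(u;F)>0$, so $h_{s_k}(u_k)\to\infty$. If $u\in C$, monotonicity and left continuity give $\liminf\Psi_e^{s_k}(a_e^Tu_k)\ge\Lambda_e(a_e^Tu)$. This proves the lower bound.

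If $\Lambda(u)<\infty$ and $0<\lambda<1$, then $h_{s_k}(\lambda u)\to\Lambda(\lambda u)\le\Lambda(u)$. A diagonal choice $u_k=\lambda_ku$ with $\lambda_k\uparrow1$ gives $h_{s_k}(u_k)\to\Lambda(u)$. ∎

Any function $\Lambda$ obtained in this way will be called a *limit function*. The next lemma rests on the classical elimination argument for sums of ridge functions, cf. [3].

**Lemma 4.** Let $g_1,\dots,g_N$ be continuous functions on $R$ with $|g_l(z)|\le\text{const}\cdot(z^+)^{1+\alpha}$, and suppose that $\sum_lg_l(\nu_l^Tu)=0$ on $K$. Then $g_l(z)=\beta_l(z^+)^{1+\alpha}$ with constants $\beta_l$. Under the hypothesis of Theorem 1 c), all $\beta_l$ are zero.

*Proof.* Fix $l$ and $z>0$. There is a point $u$, interior to $K$ relative to $L$, with $\nu_l^Tu=z$. A term with $\nu_j=-\nu_l$ vanishes near $u$. For every other $j\ne l$, choose $w_j\in L$ with $\nu_j^Tw_j=0$ and $\nu_l^Tw_j=1$.

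Differentiate the identity near $u$, in the sense of distributions, once along each $w_j$. Only the $l$-th term survives. Thus a derivative of $g_l$, of order independent of $z$, vanishes near $z$, and $g_l$ is a polynomial on $(0,\infty)$. The growth bound at $0$ and at $\infty$ leaves only the monomial of degree $1+\alpha$. It leaves none if $\alpha$ is not an integer.

If $\alpha$ is an integer, take a ball in $K$, open relative to $L$, on which $\nu_l^Tu>0$ and no $\nu_j^Tu$ vanishes. On this ball $\sum_j\beta_j(\nu_j^Tu)^{1+\alpha}=0$, the sum being over those $j$ with $\nu_j^Tu>0$ there. This polynomial identity extends to $L$ and contains no two opposite directions. Linear independence gives $\beta_l=0$. ∎

*Proof of Theorem 1.* We begin with observations common to a) and b). Since $\psi_e$ is nondecreasing,

$$\frac z2\,\frac{\psi_e(sz/2)}{\tau(s)}\le\Psi_e^s(z)\le z\,\frac{\psi_e(sz)}{\tau(s)},\qquad z>0. \tag{3.4}$$

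Hence $\Lambda_e(z)\le\text{const}\cdot(z^+)^{1+\alpha}$ if $e$ is not stiff. Every limit function is therefore finite on $K$, where

$$\Lambda(u)=\sum_l\bar\Lambda_l(\nu_l^Tu),\qquad 0\le\bar\Lambda_l(z):=\sum_{e\in\mathscr E_l}\Lambda_e(\mu_ez)\le\text{const}\cdot(z^+)^{1+\alpha}. \tag{3.5}$$

Moreover,

$$\bar\Lambda_l(z)=\lim_k\int_0^zd_l(s_kw)\frac{\tau(s_kw)}{\tau(s_k)}\,\mathrm dw,\qquad z>0, \tag{3.6}$$

and the integrands are nondecreasing in $w$.

For $\lambda>0$ and $t=\lambda\tau(s)<1$, the point $x^0+su$ belongs to $\mathscr S(F_t)$ if and only if $u$ minimizes

$$h_s(u)+\frac\lambda{1-t}\,\frac{h(su;G)}s. \tag{3.7}$$

The second term converges locally uniformly. Along $s_k$, the functions (3.7) thus epi-converge to $\Lambda+\lambda h'(\cdot\,;G)$.

**Part a).** Let $\Lambda$ be a limit function and $u\in C\setminus K$. If $\Lambda(u)$ were finite, all $\Psi_e^{s_k}(a_e^Tu/2)$ would be bounded. By (3.4), so would be $\sum_{e:\,a_e^Tu>0}\psi_e(\varepsilon s_k)/\tau(s_k)$ for some $\varepsilon>0$. This contradicts (C1) and the regular variation of $\tau$. Thus $\Lambda=\infty$ outside $K$.

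Pass to a subsequence with $d_l(s_k)\to\gamma_l$ for all $l$. By (C2), the integrands in (3.6) converge boundedly to $\gamma_lw^\alpha$. By (3.1) and (3.5), $\Lambda=\Phi+\iota_K$.

By (C4), $\Phi>0$ on $K\setminus\{0\}$. Since $\Phi$ is strictly convex and homogeneous of degree $1+\alpha>1$, program (3.2) has exactly one solution. Apply (E) to (3.7) with $\lambda=1$, so that $s=\omega(t)$. This gives (1.2) along a subsequence of any sequence $t\downarrow0$, and hence (1.2) itself.

By (2.2), $|h'(u;G)-h'(u;G')|\le\text{const}\cdot\|G-G'\|\,|u|$ in the total variation norm. Continuity of $D$ follows from (E).

**Part b).** *Step 1: test distributions.* Let $W_i$ be the set of $y\in V_i$ with $P_F\{S_i=\{y\}\}>0$. By (iii), the gaps of all other vertices are $F$-almost surely bounded away from zero. Put

$$M=\operatorname{span}\{A_i^T(y'-y):y,y'\in W_i,\ 1\le i\le m\},$$

and let $\Pi$ be the orthogonal projection onto $M$. If $a_e\notin M$, then $\psi_e$ vanishes near $0$, so $\Lambda_e\equiv0$.

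The subdifferential of $h'(\cdot\,;F)$ at $0$ is

$$-c+\sum_i\sum_{\emptyset\ne S\subset W_i}P_F\{S_i=S\}\,A_i^T\operatorname{conv}S.$$

By optimality it contains a vector $-v$ with $v\in T^\circ$. Thus $v=c-\sum_iA_i^T\pi_i$, where $\pi_i=\sum_{y\in W_i}p_{iy}y$ is a convex combination with weights $p_{iy}\ge P_F\{S_i=\{y\}\}>0$. For $u\in C$ we have $0=h'(u;F)\ge-v^Tu\ge0$, so $v^Tu=0$.

Since the weights are positive, there are an open ball $B$ about $0$ in $M$ and probability vectors $(g_{iy}(r))_{y\in W_i}$, affine in $r\in B$, such that

$$\sum_i\sum_{y\in W_i}(p_{iy}-g_{iy}(r))A_i^Ty=r.$$

For $y\in W_i$, choose a value $b_i^y$ at which $S_i=\{y\}$. Let $G_r$ have independent blocks, with $b_i=b_i^y$ with probability $g_{iy}(r)$. Then $G_r$ is tie-free, finitely supported and continuous in $r$. For $u$ near $0$,

$$h(u;G_r)=-(v+r)^Tu,\qquad h(u;F)=-v^Tu+\sum_iE_F\max_{y\in W_i}\big((y-\pi_i)^TA_iu-\Delta_{iy}\big). \tag{3.8}$$

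Both expressions depend on $u$ only through $v^Tu$ and $\Pi u$.

*Step 2: the limit function is unique and homogeneous.* This step adapts the conjugacy argument of [11]. Any limit function can be written as $\Lambda(u)=\iota_C(u)+\chi(\Pi u)$, where

$$\chi(w)=\iota_{\Pi C}(w)+\sum_e\Lambda_e(a_e^Tw),\qquad w\in M.$$

As $\Pi C$ is polyhedral, $\chi$ is proper, lsc and convex. Let $\chi^*$ be its conjugate on $M$.

We have $\omega(\lambda\tau(s))/s\to\lambda^{1/\alpha}$. By (1.2), (3.7), (3.8) and (E), the point $\lambda^{1/\alpha}D(G_r)$ minimizes $\Lambda(u)-\lambda r^Tu$. Consequently,

$$\lambda^{1/\alpha}\,\Pi D(G_r)\in\partial\chi^*(\lambda r),\qquad r\in B,\ \lambda>0. \tag{3.9}$$

In particular, $\chi^*$ is finite on $M$. Since $\chi^*(0)=0$, integration along rays gives

$$\chi^*(\lambda r)=\frac{\lambda^{1+1/\alpha}}{1+1/\alpha}\,r^TD(G_r).$$

The right-hand side does not depend on the sequence $s_k$. As $\chi=\chi^{**}$, there is only one limit function $\Lambda$, and it is positively homogeneous of degree $1+\alpha$. The individual $\Lambda_e$ may still depend on the sequence.

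*Step 3: condition (C1).* Let $u\in C\setminus K$, so that $a_e^Tu>0$ for some stiff $e$. Choose $s_k$ with $\psi_e(s_k)/\tau(s_k)\to\infty$. By (3.4), $\Lambda_e(z)=\infty$ for $z>2$. Hence $\Lambda(\lambda u)=\infty$ for large $\lambda$, and by homogeneity for all $\lambda>0$. In particular, the domain of $\Lambda$ is $K$.

If the sum in (C1) were bounded along some sequence, the upper bound in (3.4) along that sequence would give $\Lambda(\lambda u)<\infty$ for small $\lambda>0$. This is impossible, since $\Lambda$ is unique.

*Step 4: conditions (C2) and (C3).* Fix a subsequence as in Lemma 3 and a number $\lambda>0$. By (3.5) and homogeneity, Lemma 4 applies to

$$g_l(z)=\lambda^{-1-\alpha}\bar\Lambda_l(\lambda z)-\bar\Lambda_l(z).$$

The bounded function $\Gamma_l(z)=\bar\Lambda_l(z)/z^{1+\alpha}$ therefore satisfies $\Gamma_l(\lambda z)-\Gamma_l(z)=\beta_l$ for all $z>0$. Iterating gives $\Gamma_l(\lambda^jz)-\Gamma_l(z)=j\beta_l$, so $\beta_l=0$. As $\lambda$ was arbitrary, $\Gamma_l$ is constant, say $\Gamma_l=\gamma_l/(1+\alpha)$.

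The integrands in (3.6) are monotone and the limit of their integrals is differentiable. They therefore converge pointwise to its derivative $\gamma_lw^\alpha$. Thus $d_l(s_kw)\to\gamma_l$ for every $w>0$. Along $s_k$, the difference in (C2) tends to $0$ and the expression in (C3) tends to $\Lambda(u)$. Every sequence has such a subsequence, so (C2) and (C3) hold, with $\Phi=\Lambda$ on $K$.

*Step 5: condition (C4).* Now let $D(G_r)$ be continuous in $r$. By (3.9), $\partial\chi^*$ has a continuous selection on $B$, so $\chi^*$ is differentiable there.

We claim that, for $r\in B$, the point $D=D(G_r)$ is the only minimizer of $\Lambda(u)-r^Tu$. Let $u$ be any minimizer. Then $\Pi u=\nabla\chi^*(r)=\Pi D$ and $v^Tu=v^TD=0$. Let $x^0+s_ku_k$ be optimal under contamination by $G_r$ with weight $\tau(s_k)$, so that $u_k\to D$. The linear system

$$w\in T,\qquad\Pi w=\Pi u_k,\qquad v^Tw=v^Tu_k$$

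is consistent, and its residual at $u$ tends to zero. By Hoffman's theorem [7], the distance to the solution set of a consistent linear system is at most the residual times a constant depending only on the matrix. So there are solutions $w_k\to u$. For large $k$, the point $x^0+s_kw_k$ is feasible, and by (3.8) it is also optimal. Then (1.2) gives $w_k\to D$, which proves the claim.

Suppose that $\Phi$ is affine on a nondegenerate segment in $K$. The finite convex function $\sum_{e\text{ active}}\Lambda_e(a_e^Tu)$ equals $\Phi$ on $K$, and its subgradients lie in $M$. Let $r$ be a subgradient at the midpoint of the segment. Then the whole segment minimizes $\Lambda(u)-r^Tu$. By homogeneity, the segment and $r$ can be rescaled so that $r\in B$. This contradicts the claim.

**Part c).** Convergence of all $d_l(s)$ clearly implies (C2) and (C3). Conversely, under (C3), any two cluster points $\gamma,\gamma'$ give the same function (3.1). Lemma 4 with $g_l(z)=(\gamma_l-\gamma_l')(z^+)^{1+\alpha}$ shows that $\gamma=\gamma'$. ∎

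Under (ii) and (iii), a continuous Gâteaux differential is thus always given by a strictly convex piecewise quadratic program, however irregular $F$ may be. Atoms of $G$ at ties enter only through the piecewise linear term in (3.2).

**Example.** Assumption (iii) cannot be omitted from b). Maximize $-E_F(x-b)^+$ over $x\ge0$, with $F(s)=s^2$ on $[0,1]$. For every $G$ and $t<1$, the only optimal solution is $0$, so $D\equiv0$. For $\tau(s)=s$, however, $K=[0,\infty)$ and $\Phi\equiv0$, so (C4) fails.

## 4. Linear differentials

We return to the setting of [5]: simple recourse with $\mathscr X=R^n_+$. Let $J=\{j:x_j^0>0\}$, and let $\bar a_i\in R^J$ consist of the entries of $A_i$ with indices in $J$. The formula of [5] reads

$$\mathrm dx_J(F;G-F)=H^{-1}\Big(c_J-\sum_iq_iG_i(X_i)\bar a_i\Big),\qquad\mathrm dx_j(F;G-F)=0,\quad j\notin J, \tag{4.1}$$

with $H=\sum_iq_iF_i'(X_i)\bar a_i\bar a_i^T$. We say that (4.1) *is valid with a matrix $H$* if (1.2) holds, with $\omega(t)=t$ and this limit, for all $G$ whose marginals are continuous at the points $X_i$. Put

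$$\delta_i(s)=\frac{F_i(X_i+s)-F_i(X_i)}s,\qquad s\ne0.$$

**Theorem 2.** Assume

(i) the $F_i$ are continuous and $0<F_i(X_i)<1$,

(ii) the vector $v=c-\sum_iq_iF_i(X_i)A_i^T$ has $v_j<0$ for all $j\notin J$,

(iii) the vectors $\bar a_i$ are nonzero, pairwise non-proportional, and span $R^J$.

Then

a) Formula (4.1) is valid with a given symmetric positive definite matrix $H$ if and only if, as $s\to0$,

$$\delta_i(\lambda s)-\delta_i(s)\to0\ \text{ for all }i\text{ and }\lambda\ne0,\qquad\sum_iq_i\delta_i(s)\bar a_i\bar a_i^T\to H. \tag{4.2}$$

b) If the matrices $\bar a_i\bar a_i^T$ are linearly independent, then (4.2) holds if and only if every $F_i$ is differentiable at $X_i$ and $H=\sum_iq_iF_i'(X_i)\bar a_i\bar a_i^T$.

c) If $\sum_i\varepsilon_iq_i\bar a_i\bar a_i^T=0$ with $\varepsilon\ne0$, then $F$ can be modified, keeping (i) and the values $F_i(X_i)$, so that (4.1) is valid with a positive definite $H$ although no $F_i$ with $\varepsilon_i\ne0$ has a one-sided derivative at $X_i$.

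*Proof.* a) We have $h'(u;F)=-v^Tu$ and $v_J=0$. By (ii), $C$ is the coordinate subspace $R^J$. Whenever $K=R^J$, all $2m$ indices in (2.3) are active. Their directions $\pm\bar a_i/|\bar a_i|$ are distinct, and

$$d_{i\pm}(s)=q_i|\bar a_i|^2\,\delta_i(\pm|\bar a_i|s). \tag{4.3}$$

For the distributions $G$ under consideration, $h'(u;G)=-r^Tu$ on $R^J$, where

$$r=c_J-\sum_iq_iG_i(X_i)\bar a_i=\sum_iq_i\big(F_i(X_i)-G_i(X_i)\big)\bar a_i.$$

Let (4.2) hold. Taking traces shows that the nonnegative functions $\delta_i$ are bounded near $0$. So no index is stiff, and $K=R^J$. By (4.3), conditions (C1)–(C4) hold with $\Phi(u)=\frac12u^THu$. Theorem 1 a) gives (4.1).

Conversely, let (4.1) be valid. Its right-hand side is continuous in $G$, so (C1)–(C4) hold by Theorem 1 b). By Theorem 1 a), $H^{-1}r$ minimizes $\Phi(u)-r^Tu$ on $K$. By (i) and (iii), the vectors $r$ fill a neighbourhood of $0$. Hence $K=R^J$ and $\nabla\Phi(u)=Hu$ near $0$, so $\Phi(u)=\frac12u^THu$.

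For any cluster point $\gamma$, the Hessian of (3.1) jumps by $(\gamma_{i+}-\gamma_{i-})\bar a_i\bar a_i^T/|\bar a_i|^2$ across the hyperplane $\bar a_i^Tu=0$. These hyperplanes are distinct, so $\gamma_{i+}=\gamma_{i-}$. Thus $\delta_i(s)-\delta_i(-s)\to0$. Together with (C2), (C3) and (4.3), this gives (4.2).

b) By linear independence, the second relation in (4.2) forces every $\delta_i(s)$ to converge. The converse is immediate.

c) Scale $\varepsilon$ so that $|\varepsilon_i|\le\frac12$. For small $s\neq0$, put

$$\tilde F_i(X_i+s)=F_i(X_i)+s\big(1+\varepsilon_i\sin\log\log(1/|s|)\big).$$

The derivative is positive for small $s\ne0$, so $\tilde F_i$ extends to a continuous distribution function with compact support. Take the product of these marginals. The vector $v$ is unchanged, so $x^0$ remains optimal. Condition (4.2) holds with $H=\sum_iq_i\bar a_i\bar a_i^T$, while the difference quotients oscillate on both sides of $X_i$ whenever $\varepsilon_i\ne0$. ∎

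Case c) occurs whenever $m>|J|(|J|+1)/2$. For the rows $(1,0)$, $(0,1)$, $(1,1)$, $(1,-1)$, all four $\varepsilon_i$ are nonzero. The linear formula can then be valid even though none of the marginals has a one-sided derivative at the optimum.

## 5. Vanishing and infinite densities

Consider simple recourse on an arbitrary polyhedron $\mathscr X$, with the notation (2.3). Delete from $\mathscr E$ the indices for which $\psi_e$ vanishes near $0$, and suppose that for the others

$$\psi_e(s)\sim\kappa_es^{\alpha_e}\quad(s\downarrow0),\qquad\kappa_e,\alpha_e\in(0,\infty). \tag{5.1}$$

For $\tau(s)=s^\alpha$, the stiff indices are those with $\alpha_e<\alpha$. Conditions (C1)–(C3) hold automatically, with

$$\Phi(u)=\frac1{1+\alpha}\sum_{\alpha_e=\alpha}\kappa_e[(a_e^Tu)^+]^{1+\alpha}.$$

A single rate does not resolve the motion of the stiff rows. The next theorem treats all rates at once and does not need (C4). Limit problems solved in successive stages are familiar from hierarchical minimization [1] and mixed-rates asymptotics [10]. Here the stages are formulated for the multipliers.

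**Theorem 3.** Assume

(i) $x^0$ is the only optimal solution of the simple recourse problem,

(ii) the $F_i$ are continuous and (5.1) holds,

(iii) each $G_i$ is continuous at $X_i$.

Put $r=\sum_iq_i(F_i(X_i)-G_i(X_i))A_i^T$ and

$$Y=\Big\{\eta\in R_+^{\mathscr E}:r-\sum_e\eta_ea_e\in C^\circ\Big\}.$$

Then

a) $Y$ is nonempty. Successive minimization over $Y$ of the functions

$$\sum_{e:\,\alpha_e=\alpha}\kappa_e^{-1/\alpha}\eta_e^{1+1/\alpha}, \tag{5.2}$$

with $\alpha$ running through the exponents $\alpha_e$ in decreasing order, determines a unique point $\eta^*$.

b) $\mathscr S(F_t)\neq\emptyset$ for small $t$. For any $x_t\in\mathscr S(F_t)$, as $t\downarrow0$,

$$\frac{(a_e^T(x_t-x^0))^+}{t^{1/\alpha_e}}\to\Big(\frac{\eta_e^*}{\kappa_e}\Big)^{1/\alpha_e}\quad(e\in\mathscr E),\qquad\frac{F_i(A_ix_t)-F_i(X_i)}t\to\frac{\eta^*_{i+}-\eta^*_{i-}}{q_i},$$

where $\eta_e^*=0$ for deleted indices.

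*Proof.* By (i) and (E), $x_t$ exists for small $t$ and $u_t=x_t-x^0\to0$. Put $v=c-\sum_iq_iF_i(X_i)A_i^T$, so that $C=T\cap v^\perp$. For small $t$, the normal cone to $\mathscr X$ at $x_t$ is $T^\circ\cap u_t^\perp$. By optimality it contains a vector

$$n_t=c-\sum_iq_i\big[(1-t)F_i(A_ix_t)+tg_{it}\big]A_i^T,\qquad G_i(A_ix_t-)\le g_{it}\le G_i(A_ix_t).$$

By (iii), this can be written as

$$(1-t)\sum_{e\in\mathscr E}\psi_e(a_e^Tu_t)a_e+(n_t-v)=tr_t,\qquad r_t\to r.$$

Now $n_t\to v$, and $T^\circ$ has finitely many faces, all closed. Hence, for small $t$, the face $T^\circ\cap u_t^\perp$ contains $v$. It follows that $u_t\in C$ and $n_t-v\in C^\circ\cap u_t^\perp$.

Let $a_e$, $e\in\mathscr B$, be finitely many generators of $C^\circ$. Put $\eta_e(t)=(1-t)\psi_e(a_e^Tu_t)/t$ for $e\in\mathscr E$. Write $(n_t-v)/t=\sum_{e\in\mathscr B}\eta_e(t)a_e$ with $\eta_e(t)\ge0$. Then

$$\sum_{e\in\mathscr E\cup\mathscr B}\eta_e(t)a_e=r_t,\qquad\eta(t)\ge0, \tag{5.3}$$

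and two sign rules hold:

- for $e\in\mathscr B$, $a_e^Tu_t\le0$, with equality if $\eta_e(t)>0$;
- for $e\in\mathscr E$, $a_e^Tu_t>0$ if $\eta_e(t)>0$.

We may take $\eta(t)$ bounded. Indeed, write $\eta(t)=\eta'+w$, where $\eta'$ is a convex combination of basic feasible solutions of (5.3), $w\ge0$ and $\sum w_ea_e=0$. Then $|\eta'|\le\text{const}\cdot|r_t|$. Since $w\le\eta(t)$ and $\sum w_ea_e^Tu_t=0$, the sign rules give $w_e=0$ on $\mathscr E$. Replacing $\eta(t)$ by $\eta'$ thus preserves its $\mathscr E$-coordinates and the sign rules.

Let $\bar\eta$ be a limit of $\eta(t)$ along a sequence $t\downarrow0$. Its $\mathscr E$-part lies in $Y$, so $Y\ne\emptyset$. Each function (5.2) is coercive and strictly convex in its own variables, and projections of polyhedra are closed. Each stage therefore fixes its own variables uniquely and leaves a nonempty polyhedron. This proves a).

Complete $\eta^*$ by nonnegative $\mathscr B$-coordinates so that $\sum\eta^*_ea_e=r$, and put $\zeta=\eta^*-\bar\eta$. If $\zeta_e<0$, then eventually $\eta_e(t)>0$ along the sequence, and so $a_e^Tu_t\ge0$. Hence

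$$0=\sum_{e\in\mathscr E\cup\mathscr B}\zeta_ea_e^Tu_t\le\sum_{e\in\mathscr E}\zeta_e(a_e^Tu_t)^+. \tag{5.4}$$

By (5.1), along the same sequence,

$$t^{-1/\alpha_e}(a_e^Tu_t)^+\to(\bar\eta_e/\kappa_e)^{1/\alpha_e},\qquad e\in\mathscr E. \tag{5.5}$$

Suppose that $\zeta_e\ne0$ for some $e\in\mathscr E$, and let $\alpha$ be the largest exponent among such indices. Dividing (5.4) by $t^{1/\alpha}$ and using (5.5), we obtain

$$\sum_{e:\,\alpha_e=\alpha}\zeta_e(\bar\eta_e/\kappa_e)^{1/\alpha}\ge0.$$

Thus the derivative of (5.2) at $\bar\eta$ in the direction $\zeta$ is nonnegative. By strict convexity, (5.2) is larger at $\eta^*$ than at $\bar\eta$, while all earlier objectives agree at the two points. This contradicts the definition of $\eta^*$.

Therefore $\eta_e(t)\to\eta_e^*$ for all $e\in\mathscr E$. The first limit in b) follows from (5.5). The second follows from the identity

$$q_i\big(F_i(A_ix_t)-F_i(X_i)\big)=\psi_{i+}(A_iu_t)-\psi_{i-}(-A_iu_t).\qquad∎$$

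Under the assumptions of Theorem 3, the probabilities $F_i(A_ix_t)$ thus have finite right derivatives at $t=0$, whether or not the optimal solution has one.
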